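# Sharp Budgets for Interactive Compressive Recovery of Structured Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structured normal means problem, one must decide which of finitely many known vectors generated some Gaussian data. Krishnamurthy (2015) characterized the budget needed by non-interactive coordinate sampling, and left interactive and compressive measurements for future work. We determine how much these two resources together can save on that paper's three symmetric examples.

Our main result concerns splitting $n$ objects into two equal clusters. Either resource alone requires a budget of order at least $n\log n$. With both, there are two sharp thresholds. Below $2\log n$, no procedure asymptotically beats guessing. At $c\log n$ with $2<c<3$, the optimal number of misplaced objects is $n^{3-c+o(1)}$. Above $3\log n$, recovery is exact. The converse rests on a new bound, with the optimal exponent, on how quickly any interactive procedure can learn a rank-one matrix. We also obtain the minimax rates for hierarchical clustering and biclustering, and the sharp threshold for $k$-sets.

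## 1 Introduction

A lower bound on the cost of recovering a hidden structure depends on which experiments are allowed. For experiments that sample coordinates according to a fixed plan, Krishnamurthy [1] showed that a sum of exponentiated distances determines this cost up to constants. That work also gave examples in which interaction beats every fixed plan, and it named interactive sampling and compressive observations as open directions.

This paper asks how far those budgets fall when both restrictions are removed. For clustering the fall is exponential, because information compounds. Comparing an object with $s$ already clustered objects in a single measurement is $s$ times cheaper than comparing it with one. A lower bound must therefore control the fastest possible rate of compounding.

Fix a family $\mathcal V=\{v_j\}_{j=1}^M$ in a Euclidean space and a signal strength $\mu$. An **interactive compressive procedure** chooses vectors $a_t$, using past observations and its own randomness, and observes
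$$y_t=\mu\langle a_t,v_j\rangle+z_t,\qquad z_t\sim\mathcal N(0,1)\ \text{independently}.$$
It must always halt after finitely many steps with $\sum_t\|a_t\|^2\le\tau$. Thus the **budget** $\tau$ measures sensing energy. The **minimax risk** is the smallest achievable worst-case probability of misidentifying $j$.

A procedure is **entrywise** if each $a_t$ is supported on one coordinate. It is **non-interactive** if the $a_t$ do not depend on the observations. Imposing both restrictions gives the design setting of [1].

Our central example is the **balanced constant block model** [1, 2]. A set of $n$ objects is repeatedly halved until the clusters have size $m$, where $2\le m\le n/2$. The signal is the $n\times n$ matrix $S$ whose entry $S_{ab}$ counts the non-root clusters containing both $a$ and $b$. When $m=n/2$, we have $S=(\mathbf 1\mathbf 1^\top+xx^\top)/2$, where $x\in\{\pm1\}^n$ is balanced, meaning that its entries sum to zero.

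Our contributions are as follows.

1. We bound the exponential growth of information about a rank-one matrix under arbitrary interactive measurements, with the optimal exponent (Theorem 1).
2. For two clusters, we find the sharp thresholds for partial and exact recovery, and the optimal error exponent between them (Theorem 3).
3. For every $m$, we show that the non-interactive clustering budget can be reduced by a factor of order $n$, and no further (Corollary 6).
4. We give matching bounds for $k$-sets and biclusters, and a lower bound for bandit phase retrieval (Corollaries 4, 5 and 7).

We write $\tau\mu^2\asymp f$ if the minimax risk tends to zero when $\tau\mu^2/f\to\infty$ and to one when $\tau\mu^2/f\to0$. Unmarked norms are Euclidean or Frobenius norms, logarithms are natural, and $C$ denotes a universal constant that may change between occurrences.

## 2 Related Work

For the block model, [1] proves that non-interactive entrywise procedures need $\tau\mu^2=\Omega(n^2\log n/m)$. It contrasts this with an interactive algorithm using $n\,\mathrm{polylog}(n)$ samples [3]. In a related ordinal model, $O(n\log n)$ noisy queries suffice [4]. Recent work on community recovery from neighborhood queries also has budgets linear in $n$ [5].

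Interactive compressive sensing has mostly been studied for sparse signals. Arias-Castro, Candès and Davenport [6] showed that the gains for unstructured sparsity are limited, and Malloy and Nowak [7] gave a near-optimal procedure. Castro and Tánczos [8] treat structured supports under the same energy constraint as ours. Their bounds are close for sparse sets but leave a gap for submatrices.

The closest converses concern rank-one signals. Simchowitz, El Alaoui and Recht [9] bound the growth of overlap under exact matrix-vector queries to a spiked matrix. Kacham and Woodruff [10] bound the number of rounds of noisy linear measurements. For bandit phase retrieval, the cost of reaching constant correlation is known to be $n^2$ up to logarithmic factors [11, 12]. We know of no earlier result that identifies the growth exponent per unit of energy, or either threshold in Theorem 3.

Several of our ingredients are standard. The procedures combine the noisy power method [13] with Wald's sequential test, used as in [14]. Proposition 2 is a change of measure in the style of Lai and Robbins [15], and comparisons between supports of neighboring sizes appear in [8]. The proof of Theorem 1 draws on stochastic localization [16], on revealing side information to reduce correlations [17], and on the matrix entropy used in online learning [18]. The new step is a potential that combines them without losing a constant in the exponent.

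## 3 Main Results

We first give two lower-bound tools and then apply them to the two-cluster problem. Proofs are in Appendix A.

### 3.1 The Growth of Information

**Theorem 1.** *Let $x$ be a uniformly random balanced vector in $\{\pm1\}^n$. Suppose an interactive procedure observes $y_t=x^\top A_tx+z_t$, where the $A_t$ are symmetric and $\sum_t\|A_t\|^2\le T\le\log n$. Let $\omega\in[1,2]$ be such that every measurement satisfies*
$$4\|(I-ww^\top)A_tw\|^2\le\omega\|A_t\|^2\quad\text{for all unit vectors }w. \tag{1}$$
*If $\mathcal T$ denotes the transcript, then*
$$I(x;\mathcal T)+\mathbb E\,\lambda_{\max}\big(\mathbb E[xx^\top\mid\mathcal T]\big)\le Ce^{\omega T}\log^4n.$$

Condition (1) always holds with $\omega=2$. Indeed, in an orthonormal basis beginning with $w$, the off-diagonal part of the first column of $A_t$ also occurs in the first row. If $A_t=aa^\top$, it holds with $\omega=1$, since $4\sin^2\theta\cos^2\theta\le1$. The procedure in Theorem 3 shows that the exponent $2$ cannot be lowered in general.

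The usual approach bounds the information rate by the largest posterior variance. That is too weak here. A posterior holding $D$ nats can give a unit quadratic form variance of order $D^2$, and the inequality $D'\lesssim D^2$ permits blow-up in finite time.

Instead, we subtract from the information a multiple of the squared posterior mean and a small matrix entropy of the posterior covariance. A measurement with large variance must move one of these two quantities. A few hints, used only in the analysis, dispose of the directions that this argument does not control.

### 3.2 Decoys

Let $J$ be a random hypothesis and let $R$ be an auxiliary random variable. A **decoy** is a vector $\theta=\theta(J,R)$, which need not belong to $\mathcal V$. Let $\mathbb P$ and $\mathbb P'$ be the laws of $(J,R,\mathcal T)$ when the observations come from $v_J$ and from $\theta$, respectively. Put
$$Q=\mu^2\sum_t\langle a_t,v_J-\theta\rangle^2,\qquad \bar Q=\mathbb E[Q\mid J,\mathcal T].$$
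Under $\mathbb P$, the transcript is independent of $R$ given $J$. So $\bar Q$ simply averages over the decoy with the measurements held fixed.

**Proposition 2.** *Let $\mathcal A$ be an event determined by $(J,\mathcal T)$, and let $\mathcal E$ be an event determined by $(J,R,\mathcal T)$. For $q>0$ and $0<\eta\le1$,*
$$\mathbb P(\mathcal A)\le\mathbb P(\bar Q>q)+\frac2\eta\Big(\mathbb P(\mathcal A\setminus\mathcal E)+e^{-\eta^2q/4}+e^{(1+3\eta)q/2}\,\mathbb P'(\mathcal E)\Big).$$

Usually $\mathcal A=\mathcal E$ is the event of correct recovery. The bound is then useful if the decoy is hard to distinguish from the truth but does not reveal it.

### 3.3 Sharp Thresholds for Two Clusters

An estimate $\hat x\in\{\pm1\}^n$ *misplaces* $r$ objects if its Hamming distance to the nearer of $x$ and $-x$ is $r$.

**Theorem 3.** *Let $m=n/2$ and $\tau\mu^2=c\log n$, and fix $c,\varepsilon>0$. Each statement below holds with probability tending to one. The lower bounds are for uniformly random balanced $x$, and the upper bounds hold uniformly in $x$.*

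1. *If $c<2$, every procedure misplaces at least $(1/2-\varepsilon)n$ objects.*
2. *If $2<c<3$, every procedure misplaces at least $n^{3-c-\varepsilon}$ objects, and some procedure misplaces at most $n^{3-c+\varepsilon}$.*
3. *If $c>3$, some procedure recovers the clusters exactly.*

*In particular, the minimax risk tends to one for $c<3$ and to zero for $c>3$.*

The first $2\log n$ units of budget amplify a random initial correlation, and the next $\log n$ units remove the remaining errors. The converse shows that these costs must add.

The choice of decoy matters. Measuring along $xx^\top$ tests all nearby partitions at once, so the usual comparison with neighboring hypotheses loses a constant factor. We instead use an unbalanced partition, rescaled so that this measurement barely detects it.

## 4 Examples

### 4.1 $k$-sets

Here $\mathcal V$ consists of the indicator vectors of the $k$-subsets of $[d]$.

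**Corollary 4.** *Let $k\to\infty$, $k=o(d)$ and $\tau\mu^2=cd\log k$. The interactive compressive minimax risk tends to one if $c<2$ and to zero if $c>2$.*

The upper bound is the familiar entrywise sequential test [14]. Compression therefore does not improve even the leading constant.

### 4.2 Biclusters

Here $\mathcal V$ consists of the $d\times d$ matrices $\mathbf 1_U\mathbf 1_{U'}^\top$ with $|U|=|U'|=k$.

**Corollary 5.** *If $k\to\infty$ and $k\le d/2$, the interactive compressive rate is*
$$\tau\mu^2\asymp\frac{d^2}{k^3}+\frac dk\log k.$$

The entrywise interactive procedure in [1] uses $(d^2/k^2+d)\log d$. Up to logarithms, compression improves this by a factor of $k$ and no more.

### 4.3 Hierarchical Clustering

**Corollary 6.** *Let $n\to\infty$ in the balanced constant block model.*

1. *For interactive compressive procedures, $\tau\mu^2\asymp n\log n/m$.*
2. *For non-interactive procedures, entrywise or compressive, $\tau\mu^2\asymp n^2\log n/m$.*
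3. *For interactive entrywise procedures, the risk tends to one if $\tau\mu^2=o(n\log n)$.*

So the lower bound of [1] is tight in its own setting, and it survives compression. For $m=n/2$, neither resource alone changes its order, while the two together reduce it to $3\log n$.

### 4.4 Bandit Phase Retrieval

A learner chooses $a_t$ in the unit ball of $\mathbb R^n$ and observes $\langle a_t,\theta\rangle^2+z_t$, where $\theta$ is an unknown unit vector.

**Corollary 7.** *Let $n$ be even, fix $0<\varepsilon<1$, and allow at most $(1-\varepsilon)n^2\log n$ observations. For every learner with unit output $\hat\theta$, there is a $\theta$ with $\mathbb E\langle\hat\theta,\theta\rangle^2\le Cn^{-\varepsilon}\log^4n$.*

This is Theorem 1 with $\theta=x/\sqrt n$, $A_t=a_ta_t^\top/n$ and $\omega=1$. Hence a logarithmic factor in the cost of reaching constant correlation is unavoidable.

## 5 Discussion

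Interaction and compression together improve the non-interactive budgets of [1] by at most a logarithmic factor for $k$-sets, by a polynomial factor for biclusters, and exponentially for two clusters. In each case we have given a matching lower bound.

For biclusters and deeper hierarchies we have determined only the rate. Sharp constants for deeper hierarchies appear to need a version of Theorem 1 that tracks several spikes at once. The second-order terms in Theorem 3 also remain open.

## A Proofs

By rescaling, we take $\mu=1$. We write $\ell=\log n$.

### A.1 Proof of Theorem 1

We may assume that $n$ is large. By conditioning on its randomness, we may also assume that the procedure is deterministic.

**Static inequalities.** Let $\nu$ be a law on $\{\pm1\}^n$ with mean $\bar x$ and covariance $\Sigma$. Let $D$ be its KL divergence from the uniform law $\mathcal U$ on the whole cube. We use the variational inequality
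$$D\ge\mathbb E_\nu g-\log\mathbb E_{\mathcal U}e^g.$$
Taking $g(x)=\langle\bar x,x\rangle$ gives
$$\|\bar x\|^2\le2D. \tag{2}$$

The moment-generating form of the Hanson–Wright inequality [19] provides a universal $C_0$ such that, for symmetric $H$ with $\|H\|_{\rm op}\le1/(2C_0)$,
$$\log\mathbb E_{\mathcal U}\exp(x^\top Hx-\operatorname{tr}H)\le C_0\|H\|^2.$$
Let $\lambda_i\in[0,n]$ be the eigenvalues of $\mathbb E_\nu xx^\top$. Take $H$ with the same eigenvectors, and with eigenvalues obtained by clipping $\lambda_i-1$ to $[-1,1]$ and dividing by $2C_0$. The variational inequality gives
$$\sum_i\min\{|\lambda_i-1|,(\lambda_i-1)^2\}\le4C_0D. \tag{3}$$

Define
$$\phi(s)=(1+s)\log\frac{1+s}2+1-s.$$
Then $\phi(1)=\phi'(1)=0$ and $\phi''(s)=1/(1+s)$. On $[0,n]$ we have $|\phi'|\le\ell$ and $0\le\phi(s)\le\ell\min\{|s-1|,(s-1)^2\}$.

The eigenvalues of $\Sigma=\mathbb E_\nu xx^\top-\bar x\bar x^\top$ are nonnegative and interlace the $\lambda_i$. By convexity of $\phi$ and (3),
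$$0\le\operatorname{tr}\phi(\Sigma)\le2\sum_i\phi(\lambda_i)+\phi(0)\le C\ell D+1. \tag{4}$$

Our potential is
$$\Psi=D-\frac14\|\bar x\|^2-\frac G{\ell^2},\qquad G=\operatorname{tr}\phi(\Sigma)+\ell\|\bar x\|^2.$$
By (2) and (4),
$$\Big(\frac12-\frac C\ell\Big)D-1\le\Psi\le D. \tag{5}$$

**Continuous time and hints.** Replace each measurement $A$ by observing, for time $\|A\|^2$, a Brownian motion with drift $x^\top Ax/\|A\|$. Its increment divided by $\|A\|$ has the law of the original observation. We may therefore assume that the procedure observes
$$dY_t=x^\top A_tx\,dt+dW_t,\qquad0\le t\le T,$$
where $A_t$ is predictable, satisfies (1), and has $\|A_t\|\le1$. After the procedure halts we set $A_t=0$.

A *hint* in a unit direction $u$ reveals $\langle u,x\rangle$, rounded down to a multiple of $n^{-2}$. It has at most $n^4$ possible values. Let $\kappa=\ell^3$. We add two kinds of hints to the filtration. The procedure ignores them, but all posteriors below include them.

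- At each time $j/\kappa$, $j\ge0$, record the current posterior mean as $x^\circ$. Then give a hint in the direction $w=x^\circ/\|x^\circ\|$, using any fixed direction if $x^\circ=0$.
- At the times of an independent Poisson process of rate $\kappa$, give a hint along a top eigenvector of the current posterior covariance.

Let $\bar x_t,\Sigma_t,D_t,\Psi_t$ refer to the posterior at time $t$. Put $\sigma_t=\lambda_{\max}(\Sigma_t)$ and $F(t)=\mathbb ED_t$.

Since $\bar x_t$ is a martingale, $\mathbb E\|\bar x_s-x_s^\circ\|^2=\mathbb E\|\bar x_s\|^2-\mathbb E\|x^\circ_s\|^2$. Summing over intervals of length $1/\kappa$ and using (2),
$$\int_0^t\mathbb E\|\bar x_s-x_s^\circ\|^2\,ds\le\frac{\mathbb E\|\bar x_t\|^2}\kappa\le\frac{2F(t)}\kappa. \tag{6}$$

A Poisson hint at time $s$ leaves variance at most one in its direction. It therefore increases $\|\bar x\|^2$ by at least $\sigma_{s-}-1$ in conditional expectation. These hints arrive at rate $\kappa$, so
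$$\int_0^t\mathbb E\sigma_s\,ds\le t+\frac{2F(t)}\kappa. \tag{7}$$

**Effect of a hint.** In conditional expectation, a hint increases $D$ by the entropy of the hint, which is at most $4\ell$.

Let $\delta$ be the jump in the mean. Then $\|\bar x\|^2$ increases by $\mathbb E\|\delta\|^2$ on average, and $\Sigma$ changes by $-\mathbb E\delta\delta^\top$ on average. Since $\operatorname{tr}\phi$ is convex and $\phi'\le\ell$, the expected change in $\operatorname{tr}\phi(\Sigma)$ is at least $-\ell\,\mathbb E\|\delta\|^2$. Thus $G$ does not decrease on average, and each hint increases $\Psi$ by at most $4\ell$ on average.

**Drift between hints.** Suppress the time index and write $f(x)=x^\top Ax$. The filtering equation [20] states that, for every function $g$ on the cube,
$$d\,\mathbb E_\nu g=\operatorname{Cov}_\nu(g,f)\,d\widetilde W,$$
where $\widetilde W$ is the innovation Brownian motion. Put
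$$b=\operatorname{Cov}_\nu(x,f),\qquad\Gamma=\operatorname{Cov}_\nu(xx^\top,f)-\bar xb^\top-b\bar x^\top.$$
Then
$$d\bar x=b\,d\widetilde W,\qquad d\Sigma=\Gamma\,d\widetilde W-bb^\top dt,\qquad\operatorname{Var}_\nu f=2\langle A\bar x,b\rangle+\langle A,\Gamma\rangle.$$

By Itô's formula, $D$ has drift $\frac12\operatorname{Var}_\nu f$ and $\|\bar x\|^2$ has drift $\|b\|^2$. All stochastic integrands are bounded because the cube is finite.

In an eigenbasis of $\Sigma$, the second derivative of $\operatorname{tr}\phi$ in direction $\Gamma$ is $\sum_{i,j}c_{ij}\Gamma_{ij}^2$. Here $c_{ij}$ is the divided difference of $\phi'$ at the $i$th and $j$th eigenvalues, so $c_{ij}\ge1/(1+\sigma)$. Also $b^\top\phi'(\Sigma)b\le\ell\|b\|^2$. Hence $G$ has drift at least $\|\Gamma\|^2/(2(1+\sigma))$, and $\Psi$ has drift at most
$$\Big[\langle A\bar x,b\rangle-\frac{\|b\|^2}4\Big]+\Big[\frac{\langle A,\Gamma\rangle}2-\frac{\|\Gamma\|^2}{2\ell^2(1+\sigma)}\Big].$$
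Completing the square bounds the second bracket by $\ell^2(1+\sigma)/8$.

For the first bracket, let $P=I-ww^\top$. The last scheduled hint fixes $\langle w,x\rangle$ to within $n^{-2}$, and $|f|\le n$. So $|\langle w,b\rangle|\le1/n$. As $\|A\bar x\|\le\sqrt n$, the first bracket is at most
$$1+\langle PA\bar x,b\rangle-\frac{\|b\|^2}4\le1+\|PA\bar x\|^2.$$
Now write $\bar x=\langle w,\bar x\rangle w+P(\bar x-x^\circ)$. By (1),
$$\|PA\bar x\|\le\frac{\sqrt\omega}2\|\bar x\|+\|\bar x-x^\circ\|.$$
Using $(r+s)^2\le(1+1/\ell)r^2+(1+\ell)s^2$ and (2), the drift of $\Psi$ is at most
$$\Big(1+\frac1\ell\Big)\frac\omega2D+(1+\ell)\|\bar x-x^\circ\|^2+\frac{\ell^2(1+\sigma)}8+1. \tag{8}$$

**Conclusion.** Initially $D=\log\big(2^n/\binom n{n/2}\big)\le\ell$. The expected number of hints by time $t$ is at most $2\kappa t+1$. Integrating (8) and applying (5), (6) and (7) with $\kappa=\ell^3$, we obtain
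$$\Big(\frac12-\frac C\ell\Big)F(t)\le C\ell^4(1+t)+\Big(1+\frac1\ell\Big)\frac\omega2\int_0^tF(s)\,ds.$$
Grönwall's inequality gives $F(T)\le C\ell^4e^{(1+C/\ell)\omega T}$. Since $T\le\ell$, this is at most $C\ell^4e^{\omega T}$.

Discarding the hints and the extra Brownian observations can only lower the expected divergence of the posterior from $\mathcal U$. That expected divergence is at least $I(x;\mathcal T)$. Finally, (3) gives $\max_i\lambda_i\le2+4C_0D$ for every posterior, which proves the eigenvalue bound. ∎

### A.2 Proof of Proposition 2

Let $Z=\sum_t\langle a_t,v_J-\theta\rangle z_t$, where the $z_t$ are the noises under $\mathbb P$. Then $d\mathbb P/d\mathbb P'=e^{Z+Q/2}$. The exponential supermartingale bound gives
$$\mathbb P(Z>\eta q,\ Q\le2q)\le e^{-\eta^2q/4}.$$
Changing measure on the event $\{Z\le\eta q,\ Q\le(1+\eta)q\}$, we get
$$\mathbb P\big(\mathcal A,\ Q\le(1+\eta)q\big)\le\mathbb P(\mathcal A\setminus\mathcal E)+e^{-\eta^2q/4}+e^{(1+3\eta)q/2}\,\mathbb P'(\mathcal E).$$
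By Markov's inequality, conditional on $(J,\mathcal T)$, the left side is at least $\frac\eta2\,\mathbb P(\mathcal A,\ \bar Q\le q)$. ∎

### A.3 Tools for the Upper Bounds

Every procedure below halts with an arbitrary answer if its next step would exceed the budget.

**Matrix-vector products.** Let $\Lambda$ be a known cluster of size $N\ge2m$. Let $S_\Lambda$ be the corresponding block of $S$, let $\Pi$ project onto $\mathbf 1^\perp$ in $\mathbb R^\Lambda$, and put
$$K=\frac{\Pi S_\Lambda\Pi}{N-m}.$$
The measurement $\Pi(e_iw^\top+we_i^\top)\Pi/(2(N-m))$ returns $(Kw)_i$ plus standard Gaussian noise. It costs at most $2(\|w\|^2+w_i^2)/N^2$. Hence observing the whole vector $Kw+z$ costs at most
$$2(N+1)\|w\|^2/N^2. \tag{9}$$

**Sequential tests.** Consider a random walk with $\mathcal N(\rho,1)$ steps, where $\rho\ge1/2$, and let $b\ge1$. The walk ever falls to $-b$ with probability at most $e^{-2\rho b}$. Its first passage time over $b$ has mean at most $b/\rho+C$ [21], and it has second moment $O(b^2)$ by Gaussian tail bounds.

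Given repeated unit-variance Gaussian samples $y$, let $\mathrm{Test}(b,u)$ add up the values $y-1/2$ until the sum leaves $(-b,u)$. It accepts if the sum leaves upward. The facts above imply the following.

- If the mean is zero, it accepts with probability at most $e^{-u}$ and uses at most $2b+C$ samples on average.
- If the mean is at least one, it rejects with probability at most $e^{-b}$ and uses at most $2u+C$ samples on average.

### A.4 Proof of Theorem 3

**Lower bound for $c<2$.** Symmetrizing a measurement preserves its output and does not raise its cost. Up to a known constant, $\langle A,S\rangle=x^\top(A/2)x$. So Theorem 1 applies with $T=\tau/4$ and $\omega=2$, and gives
$$\mathbb E\langle\hat x,x\rangle^2\le Cn^{1+c/2}\ell^4=o(n^2).$$
Markov's inequality proves part 1.

**Lower bound for $2<c<3$.** Fix $0<\beta<3-c$ and a small $\gamma>0$. A measurement $A$ can be simulated by the two measurements $\sqrt sA$ and $\sqrt{1-s}\,A$. We may thus assume that no step straddles the point at which the spent budget reaches $\tau_1=(2-\gamma)\ell$. Call the steps before this point *early*.

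The matrix $\sum_{\rm early}A_t^2$ is positive semidefinite, has trace at most $\tau_1$, and is determined by the early transcript. By Theorem 1,
$$\mathbb E\sum_{\rm early}\frac{\|A_tx\|^2}n\le\frac{\tau_1}n\,Ce^{\tau_1/2}\ell^4=o(1). \tag{10}$$

Choose $i\in[n]$ uniformly, and let $x'$ be $x$ with coordinate $i$ flipped. Take the decoy
$$\theta=\frac12\Big(\mathbf 1\mathbf 1^\top+\Big(1+\frac4n\Big)x'x'^\top\Big).$$
For symmetric $A$, put $g_i=x_i(Ax)_i$. The average of $g_i$ over $i$ is $\bar g=x^\top Ax/n$. Expanding,
$$\langle A,\theta-S\rangle=-2(g_i-\bar g)+2A_{ii}+\frac8n(A_{ii}-g_i).$$
The last two terms have root mean square $O(\|A\|/\sqrt n)$ over $i$. For the first term, set $w=x/\sqrt n$ and use (1):
$$\frac1n\sum_i(g_i-\bar g)^2=\|(I-ww^\top)Aw\|^2\le\min\Big\{\frac{\|A\|^2}2,\ \frac{\|Ax\|^2}n\Big\}.$$
Apply the second bound and (10) to the early steps, and the first bound to the others. This gives $\bar Q\le2(\tau-\tau_1)+o_{\mathbb P}(1)$. Hence $\mathbb P(\bar Q>q)\to0$ for $q=2(c-2+2\gamma)\ell$.

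We now use Proposition 2 with $J=x$ and $R=i$. Let $\mathcal A$ be the event that $\hat x$ misplaces at most $n^\beta$ objects. Let $\mathcal E$ be the event that one of $\pm\hat x$ differs from $x'$ in at most $n^\beta+1$ coordinates, one of which is $i$.

Under $\mathbb P$, the index $i$ is independent of $(x,\hat x)$. On $\mathcal A$, the event $\mathcal E$ can fail only if $i$ is misplaced. So $\mathbb P(\mathcal A\setminus\mathcal E)\le n^{\beta-1}$.

Under $\mathbb P'$, given $x'$ and the transcript, $i$ is uniform on the $n/2+1$ majority coordinates of $x'$. So $\mathbb P'(\mathcal E)\le Cn^{\beta-1}$.

Choose $\gamma$ and $\eta$ so small that $(1+3\eta)(c-2+2\gamma)<1-\beta$. Proposition 2 then gives $\mathbb P(\mathcal A)\to0$.

**Upper bound, first stage.** Here $K=xx^\top/n$. Let $h=\ell^{-1/2}$ and $w_0\sim\mathcal N(0,I_n)$. Repeatedly observe and update:
$$y_t=K(\sqrt h\,w_t)+z_t,\qquad w_{t+1}=\frac{w_t+\sqrt h\,y_t}{\sqrt{1+h}}.$$
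Write $w_t=\xi_tx/\sqrt n+r_t$ with $r_t\perp x$. At every step, $r_t$ is a standard Gaussian vector in $x^\perp$. The coefficient $\xi_t$ is a centered Gaussian, and its variance satisfies
$$s_0=1,\qquad s_{t+1}=(1+h)s_t+\frac h{1+h}.$$
Therefore $(1+h)^t\le s_t\le2(1+h)^t$.

Run $L=\lceil\log(n\sqrt\ell)/\log(1+h)\rceil$ steps. By (9), the cost is at most
$$\frac{2h(n+1)}{n^2}\sum_{t<L}\big(\|r_t\|^2+\xi_t^2\big).$$
The terms $\|r_t\|^2$ contribute $(2+o_{\mathbb P}(1))hL=(2+o_{\mathbb P}(1))\ell$. The terms $\xi_t^2$ contribute $O(\sqrt\ell)$ in expectation.

Since $s_L\ge n\sqrt\ell$, we have $\xi_L^2/n\to\infty$ in probability. The vector $\tilde x=\operatorname{sign}(w_L)$ misplaces at most $n\|r_L\|^2/\xi_L^2=o_{\mathbb P}(n)$ objects.

**Upper bound, second stage.** Choose the sign of $x$ so that $\rho=\langle\tilde x,x\rangle/n=1-o_{\mathbb P}(1)$. Then $K\tilde x=\rho x$, and one sample of one coordinate costs at most $2(n+1)/n^2$.

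Fix $0<b<c-2$. For each $i$, sample until the sum has absolute value at least $b\ell/2$, and output its sign. Given the first stage, these $n$ tests are independent. By Appendix A.3 and Chebyshev's inequality, their total cost is at most $(b+o_{\mathbb P}(1))\ell$. The budget therefore suffices with probability tending to one.

Each test errs with probability at most $n^{-\rho b}$. Markov's inequality gives the upper bound in part 2 when $b$ is close to $c-2$, and gives part 3 when $b>1$. ∎

### A.5 Calculations for the Examples

Throughout this section, Proposition 2 is used with a uniform prior, and $\mathcal A=\mathcal E$ is the event of correct recovery.

**Calculations for $k$-sets.** Let the decoy add a uniformly random new element to the support. Then $\bar Q\le\tau/(d-k)$ and $\mathbb P'(\mathcal E)\le1/(k+1)$. For $c<2$, take $q=\tau/(d-k)$ and a small fixed $\eta$.

For $c>2$, apply $\mathrm{Test}(b\log k,2\log d)$ to every coordinate, where $1<b<c/2$. The error probability is at most $k^{1-b}+1/d$. The zero coordinates cost at most $(2b+o_{\mathbb P}(1))d\log k$. The others cost $O(k\log d)=o(d\log k)$ in expectation. ∎

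**Calculations for biclusters.** For the first lower bound, let the decoy add a uniformly random new row. By Cauchy–Schwarz, $\bar Q\le\tau k/(d-k)$. Also $\mathbb P'(\mathcal E)\le1/(k+1)$. Taking $\eta=1$ and $q=(\log k)/4$ shows that the risk tends to one when $\tau=o((d/k)\log k)$.

For the second lower bound, let the decoy be the prior mean. The matrix $\mathbb E\,\mathbf 1_U\mathbf 1_U^\top$ has eigenvalue $k^2/d$ on $\mathbf 1$, and its other eigenvalues are at most $k/d$. So the prior covariance of the signal has operator norm at most $k^3/d^2$. Under $\mathbb P'$ the measurements are independent of the hypothesis, and hence
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\frac{\tau k^3}{2d^2},\qquad\mathbb P'(\mathcal E)\le\frac1M.$$
By Pinsker's inequality, the risk tends to one when $\tau=o(d^2/k^3)$.

For the upper bound, call a row or column a *line*. We alternate between rows and columns in rounds $s=s_0,2s_0,4s_0,\dots$, for as long as $s\le k/10$. Each round needs samples whose mean is zero on inactive lines and at least one on active lines. In the first round, use the sum of the line divided by $k$, at cost $d/k^2$ per sample.

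In round $s$, select each line independently with probability $10s/k$, and apply $\mathrm{Test}(1,\log(100d/k))$ to the selected lines. This uses $O(sd/k)$ samples on average. The expected number of accepted active lines is at least $6s$, and that of accepted inactive lines is at most $s/10$. By Chernoff bounds, with probability $1-e^{-\Omega(s)}$ we accept at least $2s$ active lines and at most $s$ inactive ones. On this event, twice the average over the accepted lines supplies the samples for the next round, at cost at most $2/s$ each.

After the last round, samples cost $O(1/k)$. Apply $\mathrm{Test}(2\log k,2\log d)$ to all lines of the next type, and then use the result to do the same for the other type. These two passes cost $O((d/k)\log k)$ on average and err with probability $O(1/k)$.

The total expected cost up to the first failure is $O(s_0d^2/k^3+(d/k)\log k)$. Let $s_0\to\infty$ sufficiently slowly and apply Markov's inequality. ∎

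**Lower bounds for hierarchical clustering.** Choose uniformly one of the $nm/2$ pairs $\{i,j\}$ whose members lie in sibling bottom clusters. Let the decoy be the similarity matrix obtained by swapping $i$ and $j$. Swapping is an involution, so given the decoy the pair is still uniform among $nm/2$ choices. At most two pairs lead to the same hierarchy. Thus $\mathbb P'(\mathcal E)\le4/(nm)$. By Proposition 2 with $\eta=1$ and $q=\ell/4$, the risk tends to one whenever $\mathbb E\bar Q=o(\ell)$.

Let $\Lambda$ be the parent of the two bottom clusters. Let $x$ be the sign vector of its split, and let $y$ agree with $x$ on $\{i,j\}$ and vanish elsewhere. For symmetric $A$, the difference $\Delta=\theta-S$ satisfies
$$\langle A,\Delta\rangle=-2y^\top A_\Lambda x+2y^\top A_\Lambda y.$$

*Interactive compressive procedures.* Given $\Lambda$, the average of $(y^\top A_\Lambda x)^2$ is at most $2\|A_\Lambda x\|^2/m\le4\|A_\Lambda\|^2$. Also $|y^\top A_\Lambda y|\le2\|A_\Lambda\|$. Averaging over the $n/(2m)$ disjoint parents gives $\bar Q\le128\tau m/n$.

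*Interactive entrywise procedures.* The entries of $\Delta$ lie in $\{0,\pm1\}$, and any given entry is nonzero with probability at most $4/n$. So $\bar Q\le4\tau/n$.

*Non-interactive procedures.* The matrix $\Delta$ is symmetric with zero diagonal and zero row sums, and $\|\Delta\|^2=8(m-1)$. Such matrices form an irreducible representation of the symmetric group, of dimension $n(n-3)/2$. The law of $\Delta$ is permutation invariant, so by Schur's lemma its second moment is scalar on this space. Therefore $\mathbb E\bar Q\le16m\tau/(n(n-3))$.

These three estimates give the three lower bounds.

**Upper bounds for hierarchical clustering.** Both procedures split clusters from the top down. Fix a true cluster $\Lambda$ of size $N\ge2m$, and let $x$ be the sign vector of its split.

The split vector of any subcluster of size $N'\ge2m$ is an eigenvector of $(N-m)K$, with eigenvalue $N'/2+N'/4+\dots+m=N'-m$. All remaining eigenvalues vanish. Thus $Kx=x$, every other eigenvalue of $K$ lies in $[0,1/2]$, and $\|K\|^2\le\sum_{j\ge0}2^j4^{-j}=2$. By symmetry, each row of $K$ has norm at most $\sqrt{2/N}$.

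Call a unit vector $u$ *good* if its component orthogonal to $x$ has norm at most $1/4$. Choose the sign of $x$ so that $\langle u,x\rangle>0$. The row bound shows that a good $u$ satisfies
$$x_i(Ku)_i\ge\frac{\sqrt{15}-\sqrt2}{4\sqrt N}\ge\frac1{2\sqrt N}\quad\text{for every }i. \tag{11}$$

*The interactive procedure.* A trial has three steps.

1. Starting from $w_0=0$, observe $w_{t+1}=K(3w_t/2)+z_t$. The variance along $x$ is $\sum_{j<t}(9/4)^j$, and in every other eigendirection it is less than $3$. Stop when the former first exceeds $C_1N$. For a large constant $C_1$, the normalized iterate $u$ is good with probability at least $3/4$. By (9), the expected cost is $O(\log N)$.
2. Observe $K(\sqrt{32N\ell}\,u)+z$ at cost $O(\ell)$, and let $\tilde x$ be its sign vector. If $u$ is good, then by (11) we have $\tilde x=\pm x$ except with probability at most $n^{-3}$.
3. Reject if $\tilde x$ is unbalanced. Otherwise estimate $\tilde x^\top S_\Lambda\tilde x/N$ with variance $1/(8\ell)$, at cost $8\ell$. Accept if the estimate exceeds $N-m-1$.

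The quantity in step 3 equals $N-m$ when $\tilde x=\pm x$. Any other balanced vector has $|\langle\tilde x,x\rangle|\le N-4$. The spectral gap of $(N-m)K$ is $N/2$, so for such a vector the quantity is smaller by at least
$$\frac N2\Big(1-\Big(1-\frac4N\Big)^2\Big)\ge2.$$
Step 3 therefore errs with probability at most $n^{-4}$.

Each trial accepts the correct split with probability at least $1/2$. Repeat trials until one accepts, and then recurse. There are fewer than $n/m$ clusters to split. So a wrong split is ever accepted with probability $O(n^{-3})$, and the expected cost until completion or the first wrong split is $O(n\ell/m)$. Markov's inequality finishes part 1.

*The non-interactive procedure.* Observe two independent copies $Y,Y'$ of $S$ with entrywise noise variance $m/(C_2\ell)$. This costs $2C_2n^2\ell/m$.

For a cluster $\Lambda$, let $\hat K$ be the symmetric part of $\Pi Y_\Lambda\Pi/(N-m)$, and let $u$ be its top unit eigenvector. A standard $N\times N$ Gaussian matrix has operator norm at most $2\sqrt N+\sqrt{6\ell}$ with probability at least $1-n^{-3}$. For large $C_2$, this gives $\|\hat K-K\|_{\rm op}\le1/64$. Then $u^\top Ku\ge1-1/32$, so $u$ is good.

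Split $\Lambda$ according to the signs of $\Pi Y'_\Lambda\Pi u/(N-m)$. Given $u$, each coordinate equals $(Ku)_i$ plus Gaussian noise of variance at most $2/(C_2N\ell)$. By (11), for large $C_2$ the split is correct with probability at least $1-n^{-3}$. A union bound over the true clusters finishes part 2. ∎
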